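# On the Dating Problem: A Proof by Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Standley and Roytman showed that in their Dating Problem, with uniform qualities and uniformly placed unit intervals, guaranteeing quality $Q$ takes $\Omega(\frac{1}{1-Q})$ dates in expectation, and that $O(\frac{1}{1-Q}\log\frac{1}{1-Q})$ suffice as $Q\to1$. We give a short proof. Each date is a comparison with an independent uniform number, so the upper bound follows by symmetry, with no integrals and no threshold to tune. Separately, we use the same viewpoint to show that the optimal expected number of dates is asymptotic to $\frac{1}{1-Q}\ln\frac{1}{1-Q}$. This confirms their conjecture that their upper bound has the right order.

## Introduction

A man meets an unlimited sequence of women whose hidden qualities are independent and uniform on $[0,1]$. A date with a woman of quality $q$ shows him an interval $[L,L+1]$, where $L$ is drawn afresh, uniformly from $[q-1,q]$. After each date he proposes, dates her again, or rejects her and moves to the next woman. Fix $0<Q<1$, write $\varepsilon=1-Q$, and call a woman *qualified* if $q\ge Q$. With probability one, a strategy must end in a proposal to a qualified woman. Let $X$ be the number of dates it uses and $W$ the number of women it sees.

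We prove the main theorem of Standley and Roytman [1] in the following explicit form.

**Theorem:** Every strategy has $E[X]\ge E[W]\ge 1/\varepsilon$, and there is a strategy with
$$E[W]=\frac2\varepsilon,\qquad E[X]=\frac2\varepsilon\Big(1+\ln\frac1\varepsilon\Big).$$

The next two sections contain the whole proof. Its first step is borrowed from statistics, where it is known as the equivalence of uniform deconvolution and current status data (see Groeneboom and Jongbloed [2]). The strategy is the endpoint $Q'=1$ of the family in [1], and its rejection rule is the 1-failure rule for bandits studied by Berry et al. [3]. The bound $1/\varepsilon$ is proved as in [1]. What we replace is the analysis of the upper bound.

## Strategy

Call $U=L \bmod 1$ the woman's *rival* on a date. Reduction modulo 1 fixes $[0,q]$ and shifts $[q-1,0)$ onto $[q,1)$, so $U$ is uniform on $[0,1]$ whatever $q$ is. Hence

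> a woman's quality $q$ and her successive rivals $U_1,U_2,\dots$ are independent and uniform on $[0,1]$.

We regard all her rivals as drawn in advance, and we ignore ties, which have probability zero. The man sees $U$, and the sign of $L$ tells him whether she *wins* ($q>U$, when $L\ge0$) or *loses* ($q<U$, when $L<0$). Call a rival qualified if $U\ge Q$. The strategy is:

> **Reject her if she loses. Propose if she beats a qualified rival. Otherwise date her again.**

A woman who beats a qualified rival is qualified herself, so the proposal is always correct.

## Analysis

Let $T$ be the number of dates this strategy spends on one woman, and let $p$ be the probability that it proposes to her.

With probability $\varepsilon$ she is qualified. She then beats every unqualified rival, so her dates end at the first qualified rival, after $1/\varepsilon$ dates on average. She and that rival are independent and uniform on $[Q,1]$, so she wins half the time. Thus $p=\varepsilon/2$.

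She is unqualified and gets an $n$th date exactly when the $n$ numbers $q,U_1,\dots,U_{n-1}$ are all below $Q$ and $q$ is the largest of them. By symmetry this has probability $Q^n/n$. Adding the qualified and unqualified contributions,
$$E[T]=\varepsilon\cdot\frac1\varepsilon+\sum_{n\ge1}\frac{Q^n}{n}=1+\ln\frac1\varepsilon .$$

**Lemma:** Every strategy has $E[X]\ge E[W]\ge1/\varepsilon$.

**Proof:** The man must date every woman up to and including the first qualified one, whose position is geometric with mean $1/\varepsilon$. ∎

**Lemma:** The strategy above has $E[W]=2/\varepsilon$ and $E[X]=\frac2\varepsilon(1+\ln\frac1\varepsilon)$. In particular, it ends with probability one.

**Proof:** The $k$th woman is reached with probability $(1-p)^{k-1}$, independently of her own quality and rivals. Summing over $k$ gives $E[W]=1/p$ and $E[X]=E[T]/p$. ∎

This completes the proof of the theorem.

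## Further Analysis

This section is not needed for the theorem. Standley and Roytman close by conjecturing that their upper bound is tight up to a constant factor. We prove this and find the leading constant.

**Lemma:** Every strategy, possibly randomized, has $E[X]\ge\frac1\varepsilon\ln\frac1\varepsilon$.

**Proof:** Condition on the history $H$ before date $t$, including the man's own random choices, and suppose that date $t$ takes place. Let $q$ be the quality of the woman he is about to date, and let $[a,b]$ be the intersection of $[0,1]$ with her intervals so far. Each observed interval has likelihood 1 if it contains $q$ and 0 otherwise, and his decisions depend on $q$ only through these observations. So $q$ is conditionally uniform on $[a,b]$, and
$$\Pr[q\ge Q\mid H]\le\frac{\varepsilon}{b-a}.$$

The date moves the lower end from $a$ to some $a'\in[a,b]$, which equals either $a$ or the new rival $U$. Give the date the score
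$$S_t=\mathbf 1\{q\ge Q\}\int_a^{a'}\frac{dx}{1-x},$$
and set $S_t=0$ if the game has already ended. For $a<x<b$, the event $a'>x$ requires $U>x$, which has probability $1-x$ independently of $q$ and $H$. Therefore
$$E[S_t\mid H]\le\Pr[q\ge Q\mid H]\int_a^b\frac{1-x}{1-x}\,dx\le\varepsilon .$$
Summing over $t$, the expected total score is at most $\varepsilon\sum_t\Pr[X\ge t]=\varepsilon E[X]$.

When the man proposes, the chosen woman's lower end is almost surely at least $Q$, since otherwise she would be unqualified with positive conditional probability. Her lower end started at 0, so her dates alone score at least $\int_0^Q\frac{dx}{1-x}=\ln\frac1\varepsilon$. All scores are nonnegative, so $\varepsilon E[X]\ge\ln\frac1\varepsilon$. ∎

**Lemma:** As $Q\to1$, the infimum of $E[X]$ over all strategies is $(1+o(1))\frac1\varepsilon\ln\frac1\varepsilon$.

**Proof:** Take $0<\delta\le\varepsilon$ and $Q'=Q+\delta$. Change the strategy so that a loss causes rejection only when the rival is below $Q'$. This is the general rule of [1].

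A woman's dates now end at the first rival between $\min(q,Q)$ and $\max(q,Q')$, so
$$E[T]=\int_0^1\frac{dq}{\max(q,Q')-\min(q,Q)}=\ln\frac{Q'}\delta+1+\ln\frac\varepsilon\delta .$$
She is never chosen if $q<Q$ and almost surely chosen if $q>Q'$. Otherwise her first rival in $[Q,Q']$ decides. In every case she is chosen exactly when $q$ exceeds that rival, so $p=1-\frac{Q+Q'}2=\varepsilon-\frac\delta2$. As before,
$$E[X]=\frac{E[T]}p=\frac{1+\ln(Q'/\delta)+\ln(\varepsilon/\delta)}{\varepsilon-\delta/2}.\tag{$*$}$$

Put $\lambda=\ln\frac1\varepsilon$, and once $\lambda\ge1$ take $\delta=\varepsilon/\lambda$. Then
$$E[X]\le\frac{1+\lambda+2\ln\lambda}{\varepsilon\,(1-\frac1{2\lambda})}=(1+o(1))\frac\lambda\varepsilon,$$
which matches the previous lemma. ∎

## Data

The table lists expected numbers of dates, evaluated from the formulas above. We ran no simulations.

| $Q$ | Lower bound $\frac1\varepsilon\ln\frac1\varepsilon$ | Reject at the first loss | $(*)$ with $Q'=\frac{1+Q}2$, as chosen in [1] |
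|---|---|---|---|
| 0.7 | 4.01 | 14.69 | 15.23 |
| 0.9 | 23.03 | 66.05 | 61.83 |
| 0.95 | 59.91 | 159.83 | 142.85 |
| 0.975 | 147.56 | 375.11 | 323.34 |

The formula in [1] has 2 in the numerator where $(*)$ has 1. For $Q<q<Q'$, a woman's mean number of dates is $1/\delta$ whichever way they end, whereas [1] uses $1/(q-Q)$ given a proposal and $1/(Q'-q)$ given a rejection. The difference amounts to one date per woman on average and does not affect their theorem. Their reported simulations agree with the larger value, as would happen if one extra date were counted for each woman. We have not seen their code.

## Merits, Limitations, and Open Problems

The only earlier proof of the theorem that we know is the one in [1]. It uses a second threshold, three ranges of quality, four conditional waiting times and five integrals, and then solves an equation with $E[X]$ on both sides. Viewing dates as comparisons replaces this with one fact, used twice: each of $n$ independent uniform numbers is equally likely to be the largest. That fact is familiar from the theory of records, and here it exhibits the logarithm as $\sum Q^n/n$. The last step, $E[X]=E[T]/p$, is a case of Wald's identity, and summing it directly avoids having to assume that $E[X]$ is finite. The scoring argument for the logarithmic lower bound is an instance of the standard potential method.

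Our argument relies on the qualities and the noise both being uniform with the same width, and the lower bounds assume that no error is allowed. Searches that allow error, with only two types of candidate, are treated by Chandrasekaran and Karp [4] and by Katehakis, Ross and Zhao [5]. We have not determined the optimal strategy for a fixed $Q$, or the cost when the man may propose to an unqualified woman with small probability.
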